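\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\smin}{smin}

\title{Accelerated Convex Combination Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We present local algorithms that compute the fixed point of convex combination belief propagation (CCBP) at an accelerated rate. Grim and Felzenszwalb proved that the error of CCBP decays like $\gamma^n$, where $\gamma$ is a discount factor that should be close to one. For uniform weights, and more generally for weights derived from edge affinities, we replace $\gamma$ by an explicit constant $\beta$. When no weight exceeds $1/2$, the gap $1-\beta$ has order $\sqrt{1-\gamma}$. For arbitrary potentials this rate is attained with long messages. For all binary models, and for convex models with any number of labels, it is attained by a contraction whose messages are no longer than those of CCBP. On regular graphs of even degree no local algorithm has a better worst-case rate than $\beta$, and for unrestricted weights none has a better rate than $\gamma$.
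\end{abstract}

\section{Introduction}

A graphical model describes a distribution over many variables through interactions between a few of them at a time. The basic computational tasks are to find marginals and to find a most probable configuration. Both are intractable in general, and on large graphs they are usually approximated by exchanging messages between neighboring nodes.

Belief propagation (BP) is the best known method of this kind \cite{pearl}. It is exact on trees, but on other graphs it may oscillate or have several fixed points. Grim and Felzenszwalb (2021), building on \cite{fs}, removed both difficulties by averaging the incoming messages and discounting them by a factor $\gamma<1$ \cite{gf}. Their main theorem states that the resulting algorithm, CCBP, has a unique fixed point for any graph and potentials, and that $n$ iterations reduce the error by a factor $\gamma^n$. Their experiments show that the beliefs improve as $\gamma$ approaches one. In that regime the theorem requires on the order of $1/(1-\gamma)$ iterations.

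We show that the same fixed point can be computed in about $1/\sqrt{1-\gamma}$ rounds of communication. Our results cover the max-product and sum-product algorithms with \emph{balanced} weights, a class that includes the uniform weights recommended in \cite{gf}. If $\omega\le1$ is an upper bound on the weights, the new rate is
\begin{equation}\label{eq:beta}
\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\kappa=\frac{(1+\gamma)(1+\gamma\omega)}{(1-\gamma)(1-\gamma\omega)}.
\end{equation}
For every binary model and every convex model, we give a message passing operator that is a contraction with constant $\beta$ (Theorem \ref{thm:convex}). For arbitrary potentials and any number of labels, we give an $n$-round algorithm with long messages that reduces the error by the factor $\min\{\gamma^n,K_n\beta^n\}$ (Theorem \ref{thm:general}). Here $K_n$ depends only on $\gamma$ and on the size of a ball of radius $n$, and not on the potentials. We then prove that the constant $\beta$ is exactly optimal on regular graphs of even degree, and that the assumption on the weights cannot be dropped (Theorem \ref{thm:lower}).

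Mooij and Kappen (2007) bounded the convergence rate of sum-product BP by norms and spectral radii of matrices built from the coupling strengths \cite{mk}. Roosta et al.\ (2008) and Bouttier et al.\ (2024) obtained bounds of this type for reweighted variants \cite{rws,bjd}. Such arguments analyze the plain iteration, whose worst-case rate for CCBP is exactly $\gamma$ (Example \ref{ex:slow}). Rebeschini and Tatikonda (2017) obtained a square-root speedup for min-sum splitting on the consensus problem, where the updates are linear \cite{rt}.

The max-product CCBP equation is also the Bellman equation of a discounted Markov decision process. Goyal and Grand-Cl\'ement (2019) obtained a square-root speedup for evaluating a fixed policy with a reversible transition matrix \cite{ggc}. Akian et al.\ (2020) treated other affine problems under spectral assumptions \cite{agqs}. Lee and Ryu (2023) accelerated nonlinear value iteration by anchoring, with a bound whose asymptotic rate remains $\gamma$ \cite{lr}. These results do not give the rate \eqref{eq:beta}: the CCBP equation is nonlinear, and its underlying non-backtracking walk is not reversible, even with uniform weights.

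Our operator is an instance of Peaceman--Rachford splitting \cite{pr,lm}, written in wave variables as in digital filter theory \cite{fettweis}. The factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for that method is due to Giselsson and Boyd (2017) \cite{gb}, and Lemma \ref{lem:contraction} is their argument in our coordinates. Deducing locality from an accelerated iteration goes back to Carne (1985) \cite{carne}; see Mathieu (2006) for nonreversible walks \cite{mathieu}. Lower bounds based on graph distance are standard in distributed optimization \cite{scaman}. Our contribution is a splitting of CCBP to which these ideas apply, and the resulting sharp rate. We separate a self-adjoint operator at the nodes, whose spectrum stays away from $-1$, from an operator on the edges that does not expand Euclidean distances.

Section \ref{sec:background} reviews CCBP and fixes the model of computation. Section \ref{sec:acc} defines the accelerated operator and proves the convergence theorems. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:discussion} discusses what remains open.

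\section{Background}\label{sec:background}

\subsection{Probabilistic Graphical Models}

Let $G=(V,E)$ be a finite undirected graph. We write $N(i)$ for the neighbors of $i$ and $B_n(i)$ for the nodes at distance at most $n$ from $i$. Each node takes a label in $\Omega=\{1,\dots,m\}$, and
\[
\mathbb P(X=x)\propto\exp\Big(-\sum_{i\in V}g_i(x_i)-\sum_{\{i,j\}\in E}h_{ij}(x_i,x_j)\Big).
\]
The costs are real-valued, and $h_{ji}(y,x)=h_{ij}(x,y)$. We work throughout with negative logarithms of messages. To treat both inference tasks together, let $\smin_x f(x)$ denote $\min_x f(x)$ in the max-product case and $-\log\sum_x e^{-f(x)}$ in the sum-product case.

\subsection{Convex Combination Belief Propagation}

Fix $\gamma\in(0,1)$ and weights $w_{ki}\ge0$ such that $\sum_{k\in N(i)\setminus j}w_{ki}\le1$ for all $i$ and all $j\in N(i)$. If $i$ has degree one its weight is never used, and we set it to zero. The \emph{uniform} weights are $w_{ki}=1/(\deg(i)-1)$ at all other nodes.

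A message vector $\mu$ has an entry $\mu_{ij}\in\mathbb R^m$ for each directed edge $(i,j)$. Define
\begin{equation}\label{eq:A}
(A\mu)_{ji}=\gamma\sum_{k\in N(i)\setminus j}w_{ki}\,\mu_{ki},\qquad
(L_{ij}v)(y)=\smin_x\big\{g_i(x)+h_{ij}(x,y)+v(x)\big\}.
\end{equation}
Note the order of the indices. The input that $i$ prepares for $j$ is stored in the position of the message from $j$ to $i$. Thus $A$ is block diagonal, with one block acting on the messages into each node.

\begin{defn}
The CCBP operator is $(S\mu)_{ij}=L_{ij}\big((A\mu)_{ji}\big)$. The belief at node $i$ is $g_i+\sum_{j\in N(i)}\mu_{ji}$.
\end{defn}

Each $L_{ij}$ is monotone and commutes with adding a constant, so it is nonexpansive in the maximum norm. Let $d(\mu,\nu)=\max_{(i,j)}\|\mu_{ij}-\nu_{ij}\|_\infty$. The result we improve is the following.

\begin{thm}[Grim and Felzenszwalb \cite{gf}]\label{thm:gf}
The operator $S$ is a contraction for $d$ with constant $\gamma$. It has a unique fixed point $\mu^\star$, and $d(S^n\mu^{(0)},\mu^\star)\le\gamma^n\,d(\mu^{(0)},\mu^\star)$.
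\end{thm}

The \emph{slope vector} of $v\in\mathbb R^m$ is $\Delta v\in\mathbb R^{m-1}$, where $\Delta v(x)=v(x+1)-v(x)$. The slopes $\Delta\mu^\star_{ij}$ determine the normalized messages and beliefs.

\begin{exmp}\label{ex:slow}
Take a graph of minimum degree at least two with uniform weights. Let $m=2$, $g_i(x)=(1-\gamma)(x-1)$ and $h_{ij}(x,y)=|x-y|$. Starting from zero, every slope in max-product CCBP obeys $u^{(n+1)}=1-\gamma+\gamma u^{(n)}$. The error after $n$ iterations is exactly $\gamma^n$, so a better rate requires a different algorithm.
\end{exmp}

\subsection{Local Algorithms}

Node $i$ initially holds $g_i$ and, for each $j\in N(i)$, the data $h_{ij}$, $w_{ji}$ and $\mu^{(0)}_{ji}$. In one \emph{round} it may send a message to each neighbor. An \emph{$n$-round algorithm} outputs at $i$ an estimate of the messages into $i$, and this estimate depends only on the data held in $B_n(i)$. For example, $n$ iterations of CCBP form an $n$-round algorithm. Our lower bounds hold even if every node also knows the whole graph and all the weights.

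\section{Accelerated Convex Combination Belief Propagation}\label{sec:acc}

We first construct an operator for a general system of message equations and prove that it is a contraction. We then apply it directly to convex models, and through a comparison argument to arbitrary models.

\subsection{Message Passing Operator}

\begin{defn}
The weights are \emph{balanced} if $w_{ki}=s_i\,c_{ik}$ for some numbers $s_i\ge0$ and some edge affinities $c_{ik}=c_{ki}>0$.
\end{defn}

Uniform weights are balanced, with $c_{ik}=1$. So are weights obtained by normalizing any positive symmetric measure of similarity between neighbors. Throughout this section the weights are balanced, and $\omega\in[0,1]$ is an upper bound on them. Put
\[
a=\artanh\gamma,\qquad b=\artanh(\gamma\omega),\qquad
t=\tanh\frac{a-b}2,\qquad \beta=\tanh\frac{a+b}2 .
\]
Since $e^{a+b}=\sqrt\kappa$, this agrees with \eqref{eq:beta}. We have $0\le t<1$ and $\beta\le\gamma$, and $\beta<\gamma$ unless $\omega=1$. If $\omega\le1/2$ then $\kappa\le6/(1-\gamma)$, and so
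\begin{equation}\label{eq:sqrt}
\beta\le e^{-2/\sqrt\kappa}\le\exp\Big(-\sqrt{\tfrac23(1-\gamma)}\Big).
\end{equation}

Consider vectors $u$ with an entry $u_{ij}\in\mathbb R^p$ for each directed edge, on which $A$ acts by \eqref{eq:A}. Let $|\cdot|$ be the Euclidean norm on $\mathbb R^p$. An \emph{edge system} is a family of maps $F_{ij}:\mathbb R^p\to\mathbb R^p$ with $|F_{ij}(v)-F_{ij}(v')|\le|v-v'|$. We write $\Phi(v)_{ij}=F_{ij}(v_{ji})$ and seek a solution of
\begin{equation}\label{eq:system}
u=\Phi(Au).
\end{equation}

\begin{defn}\label{def:Q}
The accelerated operator $Q$ acts on $u$ in two steps.
\begin{enumerate}
\item \emph{Edge step.} Let $z=Au-tu$. On each edge $\{i,j\}$, solve the pair of equations
\[
\tilde u_{ij}=F_{ij}(z_{ji}+t\,\tilde u_{ji}),\qquad
\tilde u_{ji}=F_{ji}(z_{ij}+t\,\tilde u_{ij}).
\]
\item \emph{Node step.} Return $Qu=u+(1-t^2)(I-tA)^{-1}(\tilde u-u)$.
\end{enumerate}
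\end{defn}

The edge step is a fixed point problem for a contraction with constant $t$, so it has a unique solution. The matrix $I-tA$ is invertible because $A$ is nonnegative with row sums at most $\gamma$. When $t=0$, the operator is the plain update $u\mapsto\Phi(Au)$.

One application of $Q$ takes one round. Node $i$ sends $z_{ji}$ to $j$, both endpoints solve the edge step, and each node then inverts its own block of $I-tA$. That block is diagonal plus rank one, so this takes $O(p\deg(i))$ operations. By induction we obtain the following \emph{locality property}. The entries of $Q^nu$ into $i$ depend only on the entries of $u$ into nodes of $B_n(i)$, and on the maps of the edges that have an endpoint in $B_{n-1}(i)$.

\begin{exmp}
On a $4$-regular graph with uniform weights we have $\omega=1/3$. For $\gamma=0.9$, $0.99$ and $0.999$, formula \eqref{eq:beta} gives $\beta\approx0.712$, $0.904$ and $0.969$. These values are approximately $\gamma^{3.2}$, $\gamma^{10}$ and $\gamma^{32}$.
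\end{exmp}

\subsection{Convergence}

Equip the message vectors with the inner product $\langle u,v\rangle=\sum_{(i,j)}c_{ij}\,u_{ij}\cdot v_{ij}$ and the associated norm $\|\cdot\|$. Because $c_{ij}=c_{ji}$, the map $\Phi$ is nonexpansive in this norm. The speedup comes from the asymmetry of the interval in the next statement.

\begin{prop}\label{prop:spectrum}
The operator $A$ is self-adjoint, and its eigenvalues lie in $[-\gamma\omega,\gamma]$.
\end{prop}
\begin{proof}
Substituting $w_{ki}=s_ic_{ik}$ in \eqref{eq:A} gives
\[
\langle Au,v\rangle=\gamma\sum_i s_i\Big(\sum_{k\in N(i)}c_{ik}u_{ki}\Big)\cdot\Big(\sum_{k\in N(i)}c_{ik}v_{ki}\Big)-\gamma\sum_i\sum_{k\in N(i)}w_{ki}\,c_{ik}\,u_{ki}\cdot v_{ki}.
\]
This is symmetric in $u$ and $v$. For $v=u$ the first sum is nonnegative, so $\langle Au,u\rangle\ge-\gamma\omega\|u\|^2$. The upper bound holds because $A$ is a nonnegative matrix with row sums at most $\gamma$.
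\end{proof}

Define a second norm by $\|u\|_t=\|(I-tA)u\|$. By Proposition \ref{prop:spectrum} it lies between $(1-t\gamma)\|u\|$ and $(1+t\gamma\omega)\|u\|$. The identity $1\pm\tanh x\tanh y=\cosh(x\pm y)/(\cosh x\cosh y)$ shows that
\begin{equation}\label{eq:norms}
\frac{1+t\gamma\omega}{1-t\gamma}=\frac{\cosh a}{\cosh b}\le\frac1{\sqrt{1-\gamma^2}}.
\end{equation}

\begin{lemma}\label{lem:contraction}
For any edge system, $\|Qu-Qv\|_t\le\beta\|u-v\|_t$. The unique fixed point $u^\star$ of $Q$ is the unique solution of \eqref{eq:system}.
\end{lemma}
\begin{proof}
Let $\hat u=(A-tI)u+t\tilde u$, so that the edge step reads $\tilde u=\Phi(\hat u)$. The node step gives
\[
(I-tA)Qu=(I-tA)u+(1-t^2)(\tilde u-u)=\tilde u-t\hat u .
\]
Define $\tilde v$ and $\hat v$ in the same way from $v$, and let $\xi=\tilde u-\tilde v$ and $\zeta=\hat u-\hat v$. Then
\[
(I-tA)(Qu-Qv)=\xi-t\zeta,\qquad (A-tI)(u-v)=\zeta-t\xi .
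\]
Since $\Phi$ is nonexpansive we have $\|\xi\|\le\|\zeta\|$. Therefore
\[
\|\xi-t\zeta\|^2-\|\zeta-t\xi\|^2=(1-t^2)\big(\|\xi\|^2-\|\zeta\|^2\big)\le0,
\]
which says that $\|Qu-Qv\|_t\le\|(A-tI)(u-v)\|$.

Every eigenvalue $\lambda$ of $A$ satisfies $-b\le\artanh\lambda\le a$. Hence
\[
\Big|\frac{\lambda-t}{1-t\lambda}\Big|=\Big|\tanh\Big(\artanh\lambda-\frac{a-b}2\Big)\Big|\le\tanh\frac{a+b}2=\beta .
\]
Expanding in an orthonormal eigenbasis of $A$ gives $\|(A-tI)(u-v)\|\le\beta\|u-v\|_t$, which proves the first claim.

Banach's theorem now provides a unique fixed point. Moreover $Qu=u$ if and only if $\tilde u=u$. By uniqueness in the edge step, this holds if and only if $u=\Phi(Au)$.
\end{proof}

Next we convert this into a bound on a single message. For a directed edge $(j,i)$ let
\[
\vol_n(j,i)=\frac1{c_{ij}}\sum_{l\in B_n(i)}\sum_{k\in N(l)}c_{kl},\qquad
K_n(j,i)=\sqrt{\frac{\vol_n(j,i)}{1-\gamma^2}} .
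\]
For uniform weights, $\vol_n(j,i)$ is the sum of the degrees in $B_n(i)$, which is at most $2|E|$.

\begin{lemma}\label{lem:pointwise}
For any edge system, the iterates $u^{(n)}=Q^nu^{(0)}$ satisfy
\[
|u^{(n)}_{ji}-u^\star_{ji}|\le K_n(j,i)\,\beta^n\max_{(k,l)}|u^{(0)}_{kl}-u^\star_{kl}| .
\]
\end{lemma}
\begin{proof}
Let $v$ agree with $u^{(0)}$ on the edges into $B_n(i)$ and with $u^\star$ elsewhere. By the locality property, $(Q^nv)_{ji}=u^{(n)}_{ji}$. Lemma \ref{lem:contraction} and \eqref{eq:norms} give
\[
c_{ij}\,|u^{(n)}_{ji}-u^\star_{ji}|^2\le\|Q^nv-u^\star\|^2\le\frac{\beta^{2n}}{1-\gamma^2}\,\|v-u^\star\|^2 .
\]
Finally, $\|v-u^\star\|^2\le c_{ij}\vol_n(j,i)\max_{(k,l)}|u^{(0)}_{kl}-u^\star_{kl}|^2$.
\end{proof}

\subsection{Binary and Convex Models}

The maps $L_{ij}$ need not be nonexpansive in the Euclidean norm. We now identify a class of models for which they become so when written in terms of slopes. A function on an interval of integers is called convex if its slopes are nondecreasing.

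\begin{defn}
A model is \emph{convex} if every $g_i$ is convex and every pairwise cost has the form
\[
h_{ij}(x,y)=\varphi(x-\sigma y)+\chi(x)+\psi(y),
\]
where $\sigma\in\{-1,1\}$ and $\varphi,\chi,\psi$ are convex. All of these may depend on the edge.
\end{defn}

This class includes image restoration with quadratic, Huber or total variation costs. It also includes \emph{every} binary model, with couplings of any sign and strength. Indeed, every function on two points is convex, and every cost on $\{1,2\}^2$ equals $\lambda xy$ plus separable terms. For a suitable sign $\sigma$ we have $\lambda xy=\frac{|\lambda|}2\big((x-\sigma y)^2-x^2-y^2\big)$.

\begin{prop}\label{prop:convex}
In a convex model, if $v,v'\in\mathbb R^m$ are convex, then $L_{ij}v$ is convex and
\[
|\Delta L_{ij}v-\Delta L_{ij}v'|\le|\Delta v-\Delta v'| .
\]
\end{prop}
\begin{proof}
The proof is given in Appendix \ref{app:convex}.
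\end{proof}

The iterates of $Q$ need not be slope vectors of convex functions, so we extend the maps by sorting. For $\xi\in\mathbb R^{m-1}$, choose $v$ so that $\Delta v$ is the nondecreasing rearrangement of $\xi$, and set
\begin{equation}\label{eq:F}
F_{ij}(\xi)=\Delta L_{ij}v .
\end{equation}
The additive constant in $v$ does not affect the result.

\begin{thm}\label{thm:convex}
Consider a convex model, for instance any binary model, with balanced weights. The operator $Q$ defined by the maps \eqref{eq:F} is a contraction for $\|\cdot\|_t$ with constant $\beta$, and its unique fixed point is $\Delta\mu^\star$. From any initialization,
\[
|u^{(n)}_{ji}-\Delta\mu^\star_{ji}|\le K_n(j,i)\,\beta^n\max_{(k,l)}|u^{(0)}_{kl}-\Delta\mu^\star_{kl}| .
\]
Once neighbors have exchanged their unary costs, each iteration sends $m-1$ numbers along each directed edge.
\end{thm}
\begin{proof}
Sorting does not increase Euclidean distances, by the rearrangement inequality. Together with Proposition \ref{prop:convex}, this shows that the maps \eqref{eq:F} form an edge system.

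Since the weights are nonnegative, Proposition \ref{prop:convex} also shows that $S$ preserves convexity of the messages. Hence all entries of $\mu^\star=\lim S^n0$ and of $A\mu^\star$ are convex. Sorting leaves their slopes unchanged, so $\Delta\mu^\star=\Phi(A\Delta\mu^\star)$. The result follows from Lemmas \ref{lem:contraction} and \ref{lem:pointwise}.
\end{proof}

For binary max-product, each $F_{ij}$ is an affine function clipped to an interval. The edge step is then solved exactly by trying at most nine $2\times2$ linear systems, so an iteration of $Q$ costs $O(|E|)$ operations. For binary sum-product, substitution reduces the edge step to one scalar equation that can be solved by bisection. For larger $m$ it is a contraction in dimension $2(m-1)$, which the endpoints can solve without further communication. Approximate solutions suffice. An error of norm $\varepsilon$ in each $\tilde u$ adds at most $\varepsilon$ to the error in $\|\cdot\|_t$, and hence at most $\varepsilon/(1-\beta)$ in total.

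\begin{exmp}
The same construction accelerates ordinary sum-product BP. Consider an Ising model with arbitrary fields and nonzero couplings $\lambda_{ij}$ of any sign, and let $\tau_{ij}=\tanh|\lambda_{ij}|$. The BP equations are $u_{ij}=F_{ij}(\sum_{k\in N(i)\setminus j}u_{ki})$, and $F_{ij}$ is $\tau_{ij}$-Lipschitz. If $\sum_{k\in N(i)\setminus j}\tau_{ik}\le\gamma<1$ for all $(i,j)$, then BP converges at rate $\gamma$ \cite{mk}. The variables $u_{ij}/\tau_{ij}$ solve \eqref{eq:system} for the edge system $F_{ij}/\tau_{ij}$ and the balanced weights $w_{ki}=\tau_{ik}/\gamma$. Lemma \ref{lem:contraction} therefore computes the BP fixed point at rate $\beta$, with $\omega=\min\{1,\max\tau_{ij}/\gamma\}$.
\end{exmp}

\subsection{Arbitrary Potentials}

We now drop all assumptions on the potentials. Fix a node $i$ and $n\ge1$. Let $U$ be the set of directed edges with at least one endpoint in $B_{n-1}(i)$. Let $\nu$ be the solution of
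\begin{equation}\label{eq:ball}
\nu_{kl}=(S\nu)_{kl}\quad\text{for }(k,l)\in U,\qquad \nu_{kl}=\mu^{(0)}_{kl}\quad\text{for }(k,l)\notin U .
\end{equation}
The right-hand side is a contraction for $d$, so the solution exists and is unique. The equations on $U$ involve only data held in $B_n(i)$. Node $i$ can collect this data in $n$ rounds and solve the equations by running CCBP in its own memory. It then outputs $\mu^{[n]}_{ji}=\nu_{ji}$ for $j\in N(i)$.

\begin{thm}\label{thm:general}
For any graph, any number of labels, any potentials and any balanced weights, this $n$-round algorithm satisfies
\[
\|\mu^{[n]}_{ji}-\mu^\star_{ji}\|_\infty\le\min\big\{\gamma^n,\;K_n(j,i)\,\beta^n\big\}\;d(\mu^{(0)},\mu^\star).
\]
\end{thm}
\begin{proof}
We compare the error with the solution of a scalar edge system. Let $F_{kl}$ be the identity map of $\mathbb R$ for $(k,l)\in U$ and the constant map $1$ otherwise. The resulting map $M(u)=\Phi(Au)$ is monotone, is a contraction in the maximum norm, and preserves the vectors with entries in $[0,1]$. Its fixed point $\pi$ therefore has entries in $[0,1]$.

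Let $D=d(\mu^{(0)},\mu^\star)$. If $D=0$ then $\nu=\mu^\star$, so assume $D>0$ and set $\delta_{kl}=\|\nu_{kl}-\mu^\star_{kl}\|_\infty/D$. Outside $U$ we have $\delta_{kl}\le1$. On $U$ we have $\delta_{kl}\le(A\delta)_{lk}$, because $L_{kl}$ is nonexpansive in the maximum norm. Thus $\delta\le M(\delta)$. Iterating this inequality gives $\delta\le\pi$, and it remains to bound $\pi_{ji}$.

Let $P_r$ be the largest entry of $\pi$ on an edge into $B_r(i)$. For $r<n$ all such edges belong to $U$, so $P_r\le\gamma P_{r+1}$. Since $P_n\le1$, we obtain $\pi_{ji}\le\gamma^n$.

For the second bound, run the accelerated operator of this scalar system from $u^{(0)}=0$. By the locality property, $u^{(n)}_{ji}$ depends only on maps $F_{kl}$ with $(k,l)\in U$. It is therefore unchanged if every map is replaced by the identity. In that system zero is a fixed point, so $u^{(n)}_{ji}=0$. Lemma \ref{lem:pointwise} now gives
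\[
\pi_{ji}=|u^{(n)}_{ji}-\pi_{ji}|\le K_n(j,i)\,\beta^n . \qedhere
\]
\end{proof}

This bound is never worse than Theorem \ref{thm:gf}. On a two-dimensional torus with uniform weights we have $\vol_n=O(n^2)$. There the relative error falls below $\varepsilon$ after $O\big((1-\gamma)^{-1/2}\log\frac1{\varepsilon(1-\gamma)}\big)$ rounds, whatever the size of the torus.

\subsection{Nodes of Degree Two}

With uniform weights, a single node of degree two forces $\omega=1$, and then $\beta=\gamma$. The corners of an image grid are an example. We avoid this loss by absorbing such nodes into the edges.

Let $G$ be connected and not a cycle. Its edges are partitioned into paths $i_0,\dots,i_r$ whose interior nodes have degree two and whose endpoints, which may coincide, do not. Replace each path by one edge, and call the result the \emph{reduced graph}. Let $\ell$ be the largest length $r$ of these paths. For a grid with both sides at least four, $\ell=2$.

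\begin{cor}
Let $G$ be connected and not a cycle, use uniform weights, and let $\varepsilon\in(0,1)$. Put
\[
n=\Bigg\lceil\sqrt{\frac3{2(1-\gamma)}}\;\log\Bigg(\frac1\varepsilon\sqrt{\frac{2|E|}{1-\gamma^2}}\Bigg)\Bigg\rceil .
\]
\begin{enumerate}
\item[(a)] For arbitrary potentials, $\ell(n+1)$ rounds determine $\mu^\star$ to within $\varepsilon\,d(\mu^{(0)},\mu^\star)$.
\item[(b)] For convex models, $n$ iterations of $Q$ on the reduced graph, followed by one pass along each path, determine every $\Delta\mu^\star_{ji}$ to within $\varepsilon\max_{(k,l)}|u^{(0)}_{kl}-\Delta\mu^\star_{kl}|$. For binary max-product the total cost is $O(n|E|)$ arithmetic operations.
\end{enumerate}
\end{cor}
\begin{proof}
At the fixed point, the message from $i_{r-1}$ to $i_r$ is obtained from $(A\mu^\star)_{i_1i_0}$ by applying
\[
L_{i_{r-1}i_r}\circ\gamma L_{i_{r-2}i_{r-1}}\circ\dots\circ\gamma L_{i_0i_1}.
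\]
Assign this map to the corresponding directed edge of the reduced graph, and compose the maps $F_{ij}$ in the same way. The compositions are nonexpansive in the maximum norm and the Euclidean norm, respectively. This is all that the error bounds above require of the maps.

The reduced graph may have loops and parallel edges. The proofs are unaffected if we index messages by the ends of edges and read $N(i)\setminus j$ as the other edge ends at $i$. The remaining nodes keep their degrees, and none has degree two, so we may take $\omega=1/2$. By \eqref{eq:sqrt} and $\vol_n\le2|E|$, we have $K_n\beta^n\le\varepsilon$.

A round on the reduced graph takes at most $\ell$ rounds on $G$. A final pass along each path recovers its interior messages, and does not increase the error because the maps are nonexpansive. For binary max-product, a composition of clipped affine functions is again clipped affine. All the compositions can thus be formed once, in $O(|E|)$ operations.
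\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we show that the rates above cannot be improved. The examples are binary, so they apply to both Theorem \ref{thm:convex} and Theorem \ref{thm:general}. All initial messages are zero. The first step reduces the problem to a linear equation.

\begin{lemma}\label{lem:linear}
Fix a graph, weights as in Section \ref{sec:background}, and a directed edge $(j,i)$. Suppose that real numbers $u_{kl}$ and $f_k$ satisfy
\[
u_{kl}=f_k+(Au)_{lk},\qquad |u_{kl}|<3,\qquad f_k=0\ \text{ for }k\in B_n(i).
\]
Let $0<\varepsilon<u_{ji}$. Then for every $n$-round algorithm there is a binary model, with $d(0,\mu^\star)\le3$ and all slopes of $\mu^\star$ in $[-3,3]$, on which the error in $\mu^\star_{ji}$ is at least $\varepsilon$. The same holds for algorithms that estimate $\Delta\mu^\star_{ji}$.
\end{lemma}
\begin{proof}
Consider the two models with $g_k(x)=\pm f_k(x-1)$ and $h_{kl}(x,y)=J|x-y|$. Let $\mu^\pm_{kl}=(0,\pm u_{kl})$. As $J\to\infty$, the term $x=y$ dominates in \eqref{eq:A}, for both max-product and sum-product. Hence $d(S\mu^\pm,\mu^\pm)\to0$. Theorem \ref{thm:gf} gives $d(\mu^\star,\mu^\pm)\le d(S\mu^\pm,\mu^\pm)/(1-\gamma)\to0$ in the respective models.

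For large $J$ the stated bounds on $\mu^\star$ therefore hold. Moreover $\mu^\star_{ji}(2)$ and $\Delta\mu^\star_{ji}$ are greater than $\varepsilon$ in the first model and less than $-\varepsilon$ in the second. The two models agree on $B_n(i)$, so node $i$ gives the same output in both.
\end{proof}

\begin{thm}\label{thm:lower}
Let $q\ge2$, $n\ge1$ and $\gamma\in(0,1)$. There is a $2q$-regular graph with $2q^2(n+1)$ edges on which the following hold, for both max-product and sum-product. Errors are measured on binary models whose fixed point messages and slopes are bounded by $3$.
\begin{enumerate}
\item[(a)] With uniform weights, every $n$-round algorithm has worst-case error at least $\beta^{n+1}$, where $\beta$ is given by \eqref{eq:beta} with $\omega=1/(2q-1)$.
\item[(b)] There are weights, all at most $1/q$, for which every $n$-round algorithm has worst-case error at least $\gamma^{n+1}$.
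\end{enumerate}
\end{thm}
\begin{proof}
Let $R=n+1$. Arrange $2R$ layers of $q$ nodes in a cycle, numbered $0,\dots,2R-1$, and join all pairs of nodes in consecutive layers. Fix a node $i$ in layer $R$ and a neighbor $j$ in layer $R-1$. The ball $B_n(i)$ does not meet layer $0$.

(a) Let $\eta=\gamma\omega\le1/3$, and note that $\gamma+\eta=2q\eta$. Put $y_r=\beta^r+\beta^{2R-r}$ for $0\le r\le2R$, so that $y_0=y_{2R}$. Write $y(k)=y_r$ for a node $k$ in layer $r$. Following the substitution behind the Ihara--Bass formula \cite{bass}, define
\[
u_{kl}=\frac{y(k)-\eta\,y(l)}{1-\eta^2}.
\]
Then $u_{kl}+\eta u_{lk}=y(k)$, and so
\[
u_{kl}-(Au)_{lk}=y(k)-\eta\sum_{k'\in N(k)}u_{k'k}.
\]
The right-hand side does not depend on $l$, and we call it $f_k$. For $k$ in layer $r\ne0$,
\[
(1-\eta^2)f_k=(1+\gamma\eta)\,y_r-\frac{\gamma+\eta}2\,(y_{r-1}+y_{r+1})
=\Big(1+\gamma\eta-\frac{\gamma+\eta}2\big(\beta+\beta^{-1}\big)\Big)y_r .
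\]
This vanishes, because
\[
\frac2{\beta+\beta^{-1}}=\tanh(a+b)=\frac{\gamma+\eta}{1+\gamma\eta}.
\]
Since $0<y_r<2$, we have $|u_{kl}|<2/(1-\eta^2)<3$. Since $y(j)\ge y(i)=2\beta^R$, we have $u_{ji}\ge2\beta^R/(1+\eta)>\beta^{n+1}$. Now apply Lemma \ref{lem:linear}.

(b) Let $w_{kl}=1/q$ when $k$ lies in the layer preceding that of $l$, and $w_{kl}=0$ otherwise. Let $f_k=1-\gamma^{2R}$ on layer $0$ and $f_k=0$ elsewhere. The equation in Lemma \ref{lem:linear} is solved by giving each message from layer $r$ to the next layer the value $\gamma^r$. The messages in the opposite direction are determined by these, lie in $[0,2)$, and affect nothing else. We have $u_{ji}=\gamma^n>\gamma^{n+1}$, and the lemma applies again.
\end{proof}

On the graph in part (a), $K_n\le2q\sqrt{(n+1)/(1-\gamma^2)}$. For fixed $q$ and $\gamma$, the upper and lower bounds thus differ by a factor $O(\sqrt n)$, and $\beta$ is the exact exponential rate. Part (b) shows that the rate in Theorem \ref{thm:gf} is optimal among local algorithms if the weights are unrestricted.

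Some dependence on the size of the ball is also necessary. Take a regular graph of degree at least three and girth greater than $2n+2$, with uniform weights. Let $f_k=1-\gamma$ outside $B_n(i)$ and $f_k=0$ inside. Expanding the equation of Lemma \ref{lem:linear} as a series gives a solution with entries in $[0,1]$. Every non-backtracking walk of $n+1$ steps from $i$ ends outside $B_n(i)$, so $u_{ji}\ge(1-\gamma)\gamma^n$. Since $\gamma>\beta$, the factor $K_n$ cannot be replaced by a constant independent of the graph and of $n$.

\section{Discussion}\label{sec:discussion}

We have shown that the fixed point of CCBP depends on a much smaller neighborhood than its convergence theorem suggests. With balanced weights at most $1/2$, the relevant radius is $(1-\gamma)^{-1/2}$ up to logarithmic factors, for any potentials. For binary and convex models, a contraction with messages of the usual length attains the corresponding rate. The fixed point is unchanged, so the characterization of the beliefs in \cite{gf} still applies, and the quality of the beliefs as approximations is neither better nor worse.

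The two upper bounds have different costs. Theorem \ref{thm:general} saves rounds of communication, but its messages carry the potentials of a whole ball, and we claim no saving in total arithmetic for it. Theorem \ref{thm:convex} uses short messages, and for binary models it also saves arithmetic. It does not cover Potts or truncated quadratic costs with more than two labels. Whether the rate $\beta$ can be reached with short messages for all potentials remains open.

\appendix

\section{Message Passing with Convex Costs}\label{app:convex}

This appendix proves Proposition \ref{prop:convex}. The two stochastic comparisons below are classical properties of log-concave sequences (compare \cite{efron}). We use them to show that the Jacobian of the slope map is doubly substochastic.

\begin{proof}[Proof of Proposition \ref{prop:convex}]
The reflection $y\mapsto m+1-y$ preserves convexity and Euclidean distances between slope vectors, so we may assume $\sigma=1$. The term $\psi(y)$ adds a fixed convex function to the output, and $g_i+\chi$ can be absorbed into the input. It therefore suffices to consider
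\[
\mu(y)=\smin_x\{v(x)+\varphi(x-y)\},\qquad x,y\in\Omega,
\]
with $v$ and $\varphi$ convex.

We start with the sum-product case. Let $X_y$ be a random label with distribution $p_y(x)\propto e^{-v(x)-\varphi(x-y)}$. Write $\preceq$ for stochastic domination. We claim that, for $1\le y<m$,
\begin{equation}\label{eq:order}
X_y\preceq X_{y+1}\preceq X_y+1 .
\end{equation}
Recall that a monotone likelihood ratio implies stochastic domination. Let $\rho(z)=e^{\varphi(z)-\varphi(z-1)}$, which is nondecreasing. The ratio $p_{y+1}(x)/p_y(x)$ is proportional to $\rho(x-y)$, and this gives the first comparison. The ratio $p_{y+1}(x)/p_y(x-1)$ is proportional to $e^{v(x-1)-v(x)}$ for $2\le x\le m$. It is infinite at $x=1$ and zero at $x=m+1$. It is therefore nonincreasing, and this gives the second comparison.

To prove convexity, observe that
\[
\Delta\mu(y)=-\log\mathbb E\,\rho(X_y-y).
\]
By \eqref{eq:order} we have $X_{y+1}-(y+1)\preceq X_y-y$. Hence $\Delta\mu(y)$ is nondecreasing in $y$.

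Next write $v(x)=v(1)+\sum_{r<x}\Delta v(r)$. Then $\partial\mu(y)/\partial\Delta v(r)=\mathbb P(X_y>r)$. The Jacobian of $\Delta v\mapsto\Delta\mu$ thus has entries
\[
H_{yr}=\mathbb P(X_{y+1}>r)-\mathbb P(X_y>r),\qquad 1\le y,r<m .
\]
These are nonnegative by the first comparison in \eqref{eq:order}. The column sums telescope, and the row sums are controlled by the second comparison:
\[
\sum_yH_{yr}=\mathbb P(X_m>r)-\mathbb P(X_1>r)\le1,\qquad
\sum_rH_{yr}=\mathbb EX_{y+1}-\mathbb EX_y\le1 .
\]
By the Cauchy--Schwarz inequality, $|H\xi|^2\le\sum_y\sum_rH_{yr}\,\xi(r)^2\le|\xi|^2$ for every $\xi$. The segment between two convex functions consists of convex functions. Integrating along it proves the inequality in the proposition.

For max-product, apply the sum-product result to $v/\theta$, $v'/\theta$ and $\varphi/\theta$ with $\theta>0$, and multiply the outputs by $\theta$. As $\theta\to0$ these outputs converge to the max-product messages. Both convexity and the inequality pass to the limit.
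\end{proof}

\end{document}
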